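# Selecting a nearly best hypothesis can make boosting by filtering doubly exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe's fully adaptive learner combines a booster with capped weights (AdaBoost:F, later called MadaBoost) and a weak learner that selects a nearly best hypothesis from a fixed class. We ask whether a nearly best hypothesis is what this booster needs. With $N$ Boolean hypotheses and advantage of order $1/N$, we show that the worst-case number of rounds for error $\epsilon$ is $2^{2^{\Theta(N)}}\ln(1/\epsilon)$. The lower bound holds for every selection rule that stays within a constant factor of the best advantage, whereas blind random selection takes only $\mathrm{poly}(N)\ln(1/\epsilon)$ rounds. We also determine how far from the best one must be prepared to go: a factor $(\ln(1/\epsilon))^{\Theta(1)}$ is necessary and sufficient for a polynomial bound. All results also hold for logistic weights.

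## 1 Introduction

A learning algorithm is often assembled from parts that were designed separately. Watanabe [Wat99] built one from two parts. The booster **AdaBoost:F**, later called MadaBoost [DW00], caps the weights of AdaBoost [FS97] so that its distributions can be produced by filtering. The weak learner **AdaSelect** samples until it finds, in a fixed class, a hypothesis whose advantage is at least $1-\sigma$ times the best. Watanabe proved that $O(1/(\epsilon\gamma^2))$ rounds suffice when all advantages are at least $\gamma$. He suggested that $O(\ln(1/\epsilon)/\gamma^2)$ might be attainable, and he set the size of the class aside because it entered his estimates only logarithmically.

This design takes for granted that the booster should be given a nearly best hypothesis. For AdaBoost such a choice is always safe. In this paper we ask *how close to the best the selected hypothesis should be when the weights are capped*. It turns out that staying close to the best can be disastrous.

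Write $L=\ln(1/\epsilon)$. Suppose that the class consists of $N$ hypotheses and their negations, and that it offers advantage $\gamma$ under every distribution. We prove the following bounds, where $c>0$ is an absolute constant.

| Selection rule | Number of rounds |
|---|---|
| any rule achieving advantage $\gamma$ | at most $(2^N/\gamma)^{O(2^N)}L$ |
| any rule within a constant factor of the best | at least $2^{2^{\Omega(N)}}L$ on some instance with $\gamma=\Omega(1/N)$ |
| any rule within a factor $L^c$ of the best | at least $2^{\sqrt L}$ on some instance with $N,1/\gamma\le L$ |
| a particular rule within a factor $L$ of the best | $O(L^3/\gamma^2)$ |
| uniformly random selection | $O(N(N+L)/\gamma^2)$ in expectation |

Thus the logarithmic dependence on $1/\epsilon$ is correct for each fixed class, but its constant is doubly exponential. The lower bounds are our main contribution. They come from one construction, in which the instance is fixed in advance and no way of breaking ties or shortening steps helps.

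The closest earlier results concern logistic weights, which FilterBoost [BS07] uses. Telgarsky [Tel12] proved an $O(L)$ bound on a finite sample, with a constant exponential in the sample size. Our first bound is a distribution-free counterpart. Axiotis and Sviridenko [AS23] obtained polynomial constants with a modified greedy rule that is given bounds on the norm of a solution. Our lower bound covers their step size and shows that some modification is necessary. One can also obtain $O(L/\gamma^2)$ rounds with smooth distributions by changing the booster [BHK09]; here we keep the booster.

We know of no earlier lower bound of this kind. The exponential lower bounds for boosting in [MRS13] use instances whose good solutions all have huge norm, while ours have solutions of small norm. The slow examples for fictitious play in [DP14] rely on adversarial tie-breaking. For strongly convex problems, the guarantees for greedy coordinate selection are at least as good as those for uniform selection [NSL+15].

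### Basic Notations

Labels and hypotheses take values $\pm1$. We write $f_*$ for the target, $D$ for the distribution of instances, and $H=\{\pm h_1,\dots,\pm h_N\}$. We assume $0<\epsilon<1/3$.

The *pattern* of an instance is the vector $a=(f_*h_1,\dots,f_*h_N)\in\{\pm1\}^N$. Its *margin* under coefficients $\lambda\in\mathbb R^N$ is $z=\langle a,\lambda\rangle$. We put $z_\pm=\max(\pm z,0)$.

The filter accepts an example with probability $w(z)$, where $w(z)=\min(1,e^{-z})$ for AdaBoost:F and $w(z)=1/(1+e^z)$ for FilterBoost. Let $\varphi(z)=\int_z^\infty w$. In both cases $w$ is nonincreasing, $\ln w$ and $\ln\varphi$ are 1-Lipschitz, and

$$\tfrac12e^{-z_+}\le w(z)\le e^{-z_+},\qquad w(z)\le\varphi(z)\le2(1+z_-)w(z).\tag{1}$$

For $z>0$ we also have $-w'(z)\ge e^{-z}/4$ and $w(z)\ge e^{-z}-e^{-2z}$. With expectations under $D$, define

$$W=\mathbf E\,w(z),\qquad \Phi=\mathbf E\,\varphi(z),\qquad g_i=\mathbf E[w(z)a_i]=-\partial_i\Phi,\qquad G=\max_i|g_i|.$$

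The *edge* $\rho_i=g_i/W$ is twice the advantage of $h_i$ under the filtered distribution. The potential $\Phi$ plays the role of $\widetilde W$ in [Wat99].

## 2 Boosting with a Fixed Class

We study the algorithm of Figure 1.

```
begin
  λ ← 0;
  while W ≥ ε do
    select an index i;
    choose a finite step α with 0 ≤ α ≤ artanh|ρ_i|;
    λ_i ← λ_i + α·sign(ρ_i);
  end-while;
  output sign(λ_1 h_1 + ... + λ_N h_N);
end.
```

Figure 1: The boosting algorithm.

The original step $\ln(1/\beta_t)$ of AdaBoost:F is $\operatorname{artanh}|\rho_i|$. The cautious estimates of the advantage in [Wat99, Section 4] are meant to give steps between $|\rho_i|/3$ and this value.

We first record what one round does. The calculation is standard; compare [CSS02, BS07].

**Lemma 1.** Let $\rho=|\rho_i|$ and $\alpha_*=\operatorname{artanh}\rho$ at the start of a round.

(a) After a part $u\le\alpha$ of the step, the selected signed hypothesis has edge at least $\tanh(\alpha_*-u)\ge0$.

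(b) The round decreases $\Phi$ by at least $\min(\alpha,\rho)|g_i|/2$.

**Proof.** The weight of the correctly classified instances is at least $e^{-u}W(1+\rho)/2$, and that of the others is at most $e^uW(1-\rho)/2$. This gives (a). It also shows that $\Phi$ falls at rate at least $W(\rho\cosh u-\sinh u)$. On $[0,\alpha_*]$ this function is nonnegative and convex, so it is at least $W\max(\rho-u,0)$. Integration gives (b). □

**Theorem 1.** Suppose that every selected hypothesis has advantage at least $\gamma$ and every step is at least $|\rho_i|/3$. Let $R\le2^N$ be the number of patterns of positive probability. Then the algorithm stops within $(17R/\gamma)^{R+2}L$ rounds.

**Proof.** Traverse the steps continuously, up to any state in which the loop condition $W\ge\epsilon$ holds. Along this path $\Phi$ is nonincreasing and lies in $[\epsilon,1]$. Let $\tau$ be the length traversed within first halves of steps. Then $\|\lambda\|_1\le2\tau$, and Lemma 1(a) gives $-d\Phi/d\tau\ge\gamma W$ on first halves.

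Call a moment *tame* if $\Phi\le4W$. At such moments $\ln\Phi$ falls at rate at least $\gamma/4$, so they contribute at most $4L/\gamma$ to $\tau$.

At any other moment, let $\nu$ be the largest probability of a pattern with negative margin. By (1), $W\ge\nu/2$ and $\Phi\le2W+4R\nu\tau$. Hence

$$\nu\ \ge\ Y\stackrel{\rm def}=\frac{\Phi}{4R(1+2\tau)}.$$

Let $\mu$ be the smallest pattern probability that is at least $Y$. Since $Y$ is nonincreasing, the path splits into at most $R$ periods on which $\mu$ is constant.

A period starting at $\tau_0$ starts with $\Phi\le4R\mu(1+2\tau_0)$. At its non-tame moments $\Phi$ falls at rate at least $\gamma\mu/2$. These moments therefore contribute at most $8R(1+2\tau_0)/\gamma$ to $\tau$. It follows that

$$1+2\tau\le(1+16R/\gamma)^R(1+8L/\gamma).$$

Each round adds at least $\gamma/3$ to $\tau$, and the theorem follows. □

## 3 Nearly Best Selection

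Call a run *$s$-greedy* if each selected index satisfies $|g_i|\ge sG$. Exact selection is 1-greedy. AdaSelect with tolerance $\sigma$ gives a $(1-\sigma)$-greedy run whenever its calls succeed.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $0<s\le1$, and let $n,J$ be integers with
$$n\ge(2/s)^C,\qquad 1\le J\le2^n,\qquad L\ge n^4J.$$
Then there is a finite learning problem with $N=O(n/s)$ such that:

(i) under every distribution, some hypothesis in $H$ has advantage at least $1/(4n)$;

(ii) every $s$-greedy run takes at least $2^JL$ rounds, and every function of the hypotheses selected in the first $2^JL$ rounds has error at least $\epsilon$.

**Remark.** Three choices of parameters are of interest.

- For fixed $s$ and $J=2^n$ we get $2^{2^{\Omega(N)}}L$ rounds. Theorem 1 gives $2^{2^{O(N)}}L$ in this setting.
- For fixed $s$, $n=\lceil\log_2L\rceil$ and $J=\lfloor L/n^4\rfloor$, only $O(\ln\ln(1/\epsilon))$ hypotheses force $\exp(\Omega(L/\ln^4L))$ rounds.
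- For $s=L^{-1/(20C)}$, $n=\lceil L^{1/10}\rceil$ and $J=\lceil\sqrt L\rceil$, with $L$ large, we get $2^{\sqrt L}$ rounds although $N,1/\gamma\le L$.

**Intuitive Justification.** We use groups of hypotheses as registers. A badly misclassified example keeps a constant weight, so it can make the selector raise one register until that register reaches a prescribed linear combination of the others. Examples of decreasing probability are then executed in order, like the instructions of a program.

Our program copies a number back and forth between two banks of registers, doubling it each time. An executed instruction must stay satisfied. We arrange this by storing each copy in a different subset of its bank, and there are exponentially many subsets. Finally, some heavy examples, which we call springs, keep the coefficients within each register almost equal. They prevent errors from being amplified. □ **End Justification.**

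**Proof of Theorem 2.** Let $m$ be the least even integer with $m\ge120/s$, and put
$$\theta=2/m,\qquad K=10m^2,\qquad \eta=n^{-3/4}.$$
In this proof, $O$, $\Omega$ and $\Theta$ may hide factors polynomial in $m$, but nothing that depends on $n$, $J$, $L$ or time. We write $o(1)$ for $O(n^{-1/4})$. A large $C$ makes these terms smaller than the finitely many inverse polynomials in $m$ with which we compare them.

*The instance.* The hypotheses come in *groups* of size $m$. There are $n$ *spring groups*, a *start group*, a *final group*, and two *banks*. Each bank consists of a *base* of $n-m$ groups and an *address part* of $2n$ groups. Thus $N\le7mn$.

Choose $n$-element subsets $S_1,\dots,S_{J+1}$ of a $2n$-element set with $|S_i\setminus S_j|\ge n/10$ for $i\ne j$. They can be chosen one by one, since each excludes at most $\sum_{d<n/10}\binom nd^2\le n2^{0.94n}$ of the $\binom{2n}n$ candidates. Regard $S_j$ as a subset of the address part of bank $j\bmod2$, and let $Z_j$ be the base of that bank.

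A *type* is a vector $x$ with an entry $x_k\in\{0,\pm\theta,1\}$ for each group $k$. To generate an instance of type $x$, choose the part of $a$ in each group $k$ independently and uniformly among the sign vectors with average $x_k$. Then choose the label $f_*$ independently and uniformly, and set $h_i=f_*a_i$. An instance records all these choices.

The unit vectors $e_k$ of the spring groups are types, called *springs*. The other types form a list $x_1,\dots,x_{M+1}$, where $M$ is the largest integer with $K^{-(M+1)}\ge2(n+1)\epsilon$. The list has three parts.

1. First come $M_0=M-J(2n-m)=\Omega(L)$ copies of $e_{\rm start}$.
2. Then come *phases* $j=1,\dots,J$. For each $k\in Z_{j+1}$, and after that for each $k\in S_{j+1}$, phase $j$ contains the type
$$e_k+\theta(\mathbf 1_{Z_j}-\mathbf 1_{S_j}-e_{\rm start}).$$
We call $k$ its *target*.
3. The last type is $e_{\rm final}$.

Each spring has probability $\mu$, and $x_\ell$ has probability $\mu_\ell=\mu K^{-\ell}$. The normalizing constant $\mu$ is at least $1/(n+1)$, so $\mu_{M+1}\ge2\epsilon$.

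Let $W_x,\Phi_x,g_{x,i}$ be the contributions of type $x$ to $W,\Phi,g_i$. Let $U_k$ be the weight of spring $e_k$, and put $U=\sum_kU_k$ and $V=W-U$. The average of $g_i$ over group $k$ is exactly $P_k=\sum_xx_kW_x$.

Take one base group from each bank, say $k_0$ and $k_1$. The vector $m(e_{k_0}+e_{k_1})+e_{\rm start}+e_{\rm final}$ has inner product at least 1 with every listed type, and 0 with every spring. Hence

$$U_k\le G,\qquad V\le(2m+2)G.\tag{2}$$

This argument applies to any reweighting of the instances. So some edge is always at least $1/(n+2m+2)$, which proves (i).

*Levels and regularity.* Fix an $s$-greedy run. For $\ell=1,\dots,M$ in turn, *level $\ell$* lasts until the first state between rounds with $G\le m\mu_{\ell+1}$. Each of its rounds thus starts with $W\ge G>m\mu_{\ell+1}>\epsilon$, so the algorithm does not stop inside a level.

The final group is never selected in these levels. Indeed, while its coefficients vanish, its $g_i$ are at most $\mu_{M+1}<sG$. On type $x_{M+1}$, the label is independent of all hypotheses outside this group. Every function of the selected hypotheses therefore has error at least $\mu_{M+1}/2\ge\epsilon$. It remains to show that the levels contain at least $2^JL$ rounds, and we may assume that they all end.

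Let $p_k$ be the sum of the coefficients in group $k$. Let $q_k$, the *spread*, be their maximum minus their minimum. The *nominal margin* of type $x$ is $z_x=\langle x,p\rangle$. A state is *regular* if

$$q_k\le\eta\ \text{ for all }k,\qquad V+\max_kU_k\le U/4.$$

The initial state satisfies these inequalities strictly.

The actual margin of an instance is $z_x$ plus independent mean-zero terms, one per group, bounded by $mq_k$. In a regular state their sum $\xi$ satisfies $\mathbf Ee^{|\xi|}=1+o(1)$ by Hoeffding's inequality. For a type of probability $\mu_x$ we obtain

$$W_x=(1+o(1))\mu_xw(z_x),\qquad\Phi_x=(1+o(1))\mu_x\varphi(z_x).\tag{3}$$

A step between regular states has length at most $2\eta$. It therefore changes all weights by factors $1+o(1)$.

**Claim 1.** For every group $k$ the following hold.

(a) Every $i$ in the group satisfies $|g_{x,i}-x_kW_x|\le4q_kW_x$.

(b) A round can lower the minimum coefficient of the group only if $P_k\le0$ after the round.

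(c) In a regular state, the largest and smallest $g_i$ of the group differ by $\Omega(q_kU)$.

(d) If a round raises the maximum or lowers the minimum of the group and ends in a regular state, then $q_k=O(|P_k|/U)$ in that state.

*Proof.* Let $i,j$ be in the group, with $\delta=\lambda_i-\lambda_j\ge0$. Exchanging $a_i$ and $a_j$ gives

$$g_{x,j}-g_{x,i}=2\mu_x\Pr[a_i=-1,a_j=1]\;\mathbf E[w(y-\delta)-w(y+\delta)].\tag{4}$$

Here $y$ is the rest of the margin, conditioned on $a_i=-a_j$. The right side lies between 0 and $4\delta W_x$, which gives (a).

It also shows that larger coefficients have smaller $g$. If a round lowers $\lambda_i$ to a new minimum, then afterwards $g_j\le g_i\le0$ throughout the group, by Lemma 1(a). This proves (b). In particular, the minimum of a spring group never falls, so springs have nonnegative nominal margins.

For (c), consider a spring $x\ne e_k$. The probability in (4) is at least $1/4$. The variable $y-z_x$ is symmetric and has variance $o(1)$, so it lies in $[0,1]$ with probability at least $1/3$. In that event $w(y)-w(y+\delta)\ge\delta e^{-z_x-2}/4$. By (3), the spring contributes $\Omega(\delta W_x)$ to $g_j-g_i$. These springs have total weight at least $3U/4$, so (c) follows.

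In case (d), all $g_j$ of the group have the same weak sign, as in the proof of (b). Their sum is $mP_k$, so (c) gives the bound. □

**Claim 2.** As long as the run has been regular, every spring group has $U_k=\Theta(\mu_\ell)$ and $q_k=O(1/n)$ during level $\ell$. At the start of the level, all spreads are $O(1/n)$. Moreover, $x_1,\dots,x_{\ell-1}$ then have positive nominal margins and total potential $O(\mu_\ell)$.

*Proof.* The minimum of a spring group never falls. By (3), no $U_k$ exceeds twice any of its earlier values. Since $G=O(\mu_\ell)$ at the start of the level, (2) gives $U_k=O(\mu_\ell)$.

Consider the last round that raised the maximum of spring group $k$; if there was none, then $q_k=0$. After that round, $q_k=O(U_k/U)$ by Claim 1(d). Since then $q_k$ has not grown, $p_k$ has changed by at most $m\eta$, and $U$ has at most doubled. So $q_k=O(U_k/U)$ still holds.

Claim 1(a) now gives $|g_i|=O(U_k)$ in this group. Hence the group is selected in levels up to $\ell$ only when $U_k=\Omega(sG)=\Omega(\mu_\ell)$. From its last selection, or from the initial state, $U_k$ changes only by a factor $1+o(1)$. Thus $U_k=\Theta(\mu_\ell)$, $U=\Theta(n\mu_\ell)$ and $q_k=O(1/n)$.

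At the start of the level, Claim 1(c) bounds every spread by $O(G/U)=O(1/n)$. For $\ell>1$, (2) also gives $V\le(2m+2)m\mu_\ell\le0.3\mu_{\ell-1}$. Since $w(z)\ge1/2$ for $z\le0$, the earlier types have positive nominal margins by (3). By (1), their total potential is at most $3V=O(\mu_\ell)$. □

To prove that a level stays regular, *it now suffices to prove $V=O(\mu_\ell)$ under the assumption of regularity*. To see this, cut the run at the first moment when a regularity inequality becomes tight. A shortened step is still allowed, so our claims apply to the cut run. Claims 1(d) and 2 then give spreads $O(1/n)$ and $V+\max U_k=O(U/n)$, a contradiction.

**Claim 3.** The first $M_0$ levels are regular. At their end, all coefficients in the banks are zero and $p_{\rm start}=\Omega(L)$.

*Proof.* In these levels, a bank group with zero coefficients has $|g_i|=|P_k|\le2\mu_{\ell+1}<sG$. So it is not selected.

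Up to a factor $1+o(1)$, the total weight of $x_1,\dots,x_{M_0}$ is a nonincreasing function of the minimum of the start group. This weight is $O(\mu_\ell)$ when level $\ell$ starts. By Claim 1(b), it is at most $2\mu_{M_0+1}$ whenever that minimum falls. Hence $V=O(\mu_\ell)$ throughout the level.

At the end of level $M_0$ we have $W_{x_1}\le\mu_{M_0}$. So $w(p_{\rm start})\le2K^{1-M_0}$, which gives the last assertion. □

The next claim says that a level executes one instruction. Call an earlier type *opposed* to $x_\ell$ if it has a negative entry at the target of $x_\ell$.

**Claim 4.** Let $\ell>M_0$, and suppose that the earlier levels were regular. Suppose that, at the start of level $\ell$, the type $x_\ell$ has nominal margin $-\Delta<0$ and every opposed type has nominal margin at least $\theta\Delta+2L$. Then the level is regular. The sum $p_k$ of the target rises by $\Delta\pm O(1)$, and the other non-spring groups move by $O(1)$ in total.

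*Proof.* Stage 1 of the level lasts until the first state with $z_{x_\ell}\ge0$, and stage 2 is the rest. In each stage we *freeze* some groups and *track* some types, for the analysis only.

| Stage | Frozen groups | Tracked types |
|---|---|---|
| 1 | the spring groups and the target | $x_1,\dots,x_{\ell-1}$ except the opposed ones |
| 2 | the spring groups | $x_1,\dots,x_\ell$ |

The other groups are *free*.

In stage 1 we assume inductively that the opposed types have nominal margins at least $L$; we verify this below. Their total weight is then at most $2\epsilon\le\mu_{\ell+1}$. The types after $x_\ell$ weigh at most $2\mu_{\ell+1}$, while $W_{x_\ell}\ge\mu_\ell/3$. So throughout stage 1 the target $k$ satisfies

$$G\ge P_k\ge W_{x_\ell}-3\mu_{\ell+1}\ge W_{x_\ell}/2.\tag{5}$$

In particular, the level cannot end before stage 1 does.

Let $\bar\lambda$ be obtained from $\lambda$ by replacing each coefficient in a frozen group by the minimum of its group. Let $\bar p$ be the corresponding sums. Define

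$$\Psi=\sum_{x\text{ tracked}}\Phi_x(\bar\lambda)+A(B-1),$$

where

$$A=\mu\sum_{k'\text{ spring}}e^{-\bar p_{k'}},\qquad B=\mathbf E\exp\Big(-\sum_{i\text{ free}}a_i\lambda_i\Big).$$

In $B$, the pattern has average zero in every group. Jensen's inequality and Hoeffding's lemma give $1\le B\le\exp(m^2\sum_{k'}q_{k'}^2)$. Hence $\Psi\ge0$. By Claim 2, $\Psi=O(\mu_\ell)$ at the start of stage 1.

By Claim 1(b) and (5), the minima of the frozen groups do not fall. Tracked types are nonnegative on these groups. So a step in a frozen group does not increase $\Psi$.

Now consider a step of length $\alpha$ at a free index $i$, and let $G$ denote its value before the step. Regularity and Claim 1(a) give $G\le W/2$, so $\alpha\le1.1|g_i|/W$. By Lemma 1(b), $\Phi$ falls by at least $\alpha sG/3$. We claim that along the step

$$|\partial_i\Psi-\partial_i\Phi|\le sG/6.\tag{6}$$

There are four contributions to the difference.

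- *Tracked types.* Replacing $\bar\lambda$ by $\lambda$ adds to the margin a variable $\xi$ that is independent of the free part of the pattern and has $\mathbf Ee^{|\xi|}=1+o(1)$. By (2), the resulting difference is $o(1)V=o(1)G$.
- *Springs.* By Claim 2 their nominal margins are $\Omega(L)$, so all their actual margins exceed $n$. Replacing $w(z)$ by $e^{-z}$ therefore costs $O(e^{-n}U)=o(1)G$. After this replacement, their contribution to $\partial_i\Phi$ factors as $(1+o(1))A\,\partial_iB$. This contribution is $O(G+V)=O(G)$ before the step and changes by $O(\alpha W)=O(G)$ during it. So the difference is again $o(1)G$.
- *The type $x_\ell$, in stage 1.* Its entries on free groups are at most $\theta$ in absolute value. By Claim 1(a) and (5), it contributes at most $3\theta G\le sG/20$.
- *The remaining types.* Their weight is at most $3\mu_{\ell+1}\le3G/m\le sG/40$.

This proves (6). Thus a free step decreases $\Psi$ by at least $\alpha sG/6=\Omega(\alpha\mu_\ell)$. In a stage that starts with $\Psi=O(\mu_\ell)$, the free steps therefore have total length $O(1)$. Since $w\le\varphi$, we also have $V\le2\Psi+O(\mu_\ell)=O(\mu_\ell)$. So regularity persists, with all spreads $O(1/n)$.

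During stage 1 we have $z_{x_\ell}\le o(1)$, so the target has risen by at most $\Delta+O(1)$. The opposed types thus keep nominal margins at least $2L-O(1)>L+1$, which verifies the inductive assumption. At the end of stage 1 the target has risen by $\Delta\pm O(1)$.

At that moment, the types $x_1,\dots,x_\ell$ have total potential $O(\mu_\ell)$ and all spreads are $O(1/n)$. So stage 2 also starts with $\Psi=O(\mu_\ell)$. All non-spring groups are free in stage 2, and hence move by $O(1)$. □

*Running the program.* Let $b=\Omega(L)$ be the value of $\theta p_{\rm start}$ at the end of level $M_0$. Fewer than $2nJ$ levels remain, and $O(nJ+n^2)=o(1)b$. So, as long as Claim 4 applies, $\theta p_{\rm start}=(1+o(1))b$ and every bank group has $p_k\ge-o(1)b$.

We prove by induction that Claim 4 applies at every level, and that at the start of phase $j$ there is $r_j\ge0$ with

$$|p_k-r_j|\le E\ \text{ for }k\in Z_j\cup S_j,\qquad p_k\le r_j+E\ \text{ for all bank groups }k.\tag{7}$$

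Here $E=O(n)$ is fixed. Claim 3 gives (7) for $j=1$, with $r_1=0$.

At the start of phase $j$, set

$$r=r_{j+1}=\theta\Big(\sum_{k\in S_j}p_k-\sum_{k\in Z_j}p_k+p_{\rm start}\Big).$$

Since $\theta(|S_j|-|Z_j|)=2$, (7) gives

$$r_{j+1}=2r_j+(1+o(1))b.\tag{8}$$

Go through the levels of the phase in order. Movements outside the current target add up to $O(n)$. A bank group that has not yet been a target in this phase therefore has $p_k\le r_j+O(n)\le r/2$. So the type with target $k$ starts its level with nominal margin $p_k-r\pm O(n)<0$. Claim 4 brings $p_k$ to $r\pm O(n)$, where it stays for the rest of the phase. This last error bound does not depend on $E$, so (7) follows for $j+1$.

It remains to check the condition on opposed types. There are none when the target is in $Z_{j+1}$. When the target is in $S_{j+1}$, an opposed type comes from a phase $i<j$ with $Z_i=Z_{j+1}$. Evaluate its nominal margin with the target already raised by $\Delta$. Then:

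- all $n-m$ groups of $Z_i$ have sum $r\pm O(n)$;
- all $n$ groups of $S_i$ have sum at most $r+O(n)$;
- the at least $n/10$ groups of $S_i\setminus S_{j+1}$ have sum at most $r/2$.

Since $r\ge b/2$, this nominal margin is at least

$$\theta(n/20-m)r-(1+o(1))b=\Omega(nL)\ge2L,$$

as Claim 4 requires. The induction is complete.

By (8), $r_{J+1}\ge2^{J-2}b$. Each step has length at most $2\eta$. The number of rounds is therefore $\Omega(2^JLn^{3/4})$, which exceeds $2^JL$. □

## 4 Faster Selection

We now show that the same booster is fast when the selector is allowed to pass over the best hypothesis. Assume that under every distribution some member of $H$ has advantage at least $\gamma$.

Write $\mathbf E'$ for expectation under the filtered distribution, so that $\langle\rho,\lambda\rangle=\mathbf E'z$. While the algorithm runs, Jensen's inequality and (1) give

$$\mathbf E'z_+\le\ln\mathbf E'e^{z_+}\le\ln(1/W)\le L.\tag{9}$$

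The first rule ignores the data when it selects. Its analysis is the perceptron argument of Novikoff [Nov62].

**Theorem 3.** If each round selects $i$ uniformly at random and adds $\rho_i$ to $\lambda_i$, then the expected number of rounds is at most $N(N+L)/(2\gamma^2)$.

**Remark.** The proof is unchanged if $\rho_i$ is replaced by an unbiased estimate in $[-1,1]$, even one obtained from a single filtered example.

**Proof.** By the minimax theorem, there is $u$ with $\|u\|_1\le(N+L)/\gamma$ and $\langle a,u\rangle\ge2(N+L)$ for every pattern $a$. By (9), the expected change of $\|\lambda-u\|_2^2$ in a round is at most

$$\frac2N\langle\rho,\lambda-u\rangle+1\le-\frac{2(N+L)}N.$$

The squared distance is nonnegative and is initially at most $(N+L)^2/\gamma^2$. Summing over the rounds gives the bound. □

The second rule removes the dependence on $N$ by preferring to withdraw earlier votes. Backward steps of this kind go back to Zhao and Yu [ZY07], and a preference for coordinates already in use appears in [AS23].

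```
ρ* ← max_i |ρ_i|;
if some i has λ_i ρ_i < 0 and |ρ_i| ≥ ρ*/L
  then select it, with step min(|ρ_i|, |λ_i|)   % backward round
  else select a best index, with step ρ*;       % forward round
```

Figure 2: A selection rule with backward steps.

**Theorem 4.** The rule of Figure 2 is $(1/L)$-greedy, and with it the algorithm stops within $O(L^3/\gamma^2)$ rounds.

**Proof.** The first assertion is immediate. Let $F\ge\|\lambda\|_1$ be the total length of the forward steps so far. In a forward round we have $-\langle\rho,\lambda\rangle\le\rho^*F/L$. Hence $\mathbf E'z_-\le L+\rho^*F/L$ by (9), and $\Phi/W\le4L+2\rho^*F/L$ by (1). By Lemma 1(b) and $\rho^*\ge2\gamma$, the round decreases $\ln\Phi$ by at least

$$\frac{(\rho^*)^2W}{2\Phi}\ge\frac L4\cdot\frac{\rho^*}{L^2/\gamma+F}.$$

This is at least $L/4$ times the increase of $\ln(L^2/\gamma+F)$. Backward rounds do not increase $\Phi$, and $\ln\Phi$ falls by at most $L$ while the loop condition holds. So $F\le e^4L^2/\gamma$ before the last round, and there are $O(L^2/\gamma^2)$ forward rounds.

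A backward round either sets a coefficient to zero or decreases $\|\lambda\|_1$ by at least $2\gamma/L$. The first case occurs at most once per forward round. The second occurs at most $FL/(2\gamma)$ times. □

Let us compare the bounds. Both rules use steps that Theorem 2 allows, so the difference is due to selection alone. On the instances where nearly best selection takes $2^{2^{\Omega(N)}}L$ rounds, random selection takes $O(N^3L)$ in expectation. For a bound polynomial in $N$, $1/\gamma$ and $L$, the selector must sometimes give up a factor $L^{\Omega(1)}$ in advantage, and it never needs to give up more than a factor $L$.

We have not determined the exact exponent of this factor, nor the constant in $2^{2^{\Theta(N)}}$. For fixed $s$ our instances have advantage of order $1/N$, and we leave open whether the doubly exponential bound persists for constant advantage. Finally, Theorem 4 assumes exact edges and counts only rounds; we have not analyzed the number of examples needed to implement it.

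## References

[AS23] K. Axiotis and M. Sviridenko, Gradient descent converges linearly for logistic regression on separable data, in *Proc. ICML*, 2023. arXiv:2306.14381.

[BHK09] B. Barak, M. Hardt, and S. Kale, The uniform hardcore lemma via approximate Bregman projections, in *Proc. SODA*, 2009.

[BS07] J.K. Bradley and R.E. Schapire, FilterBoost: regression and classification on large datasets, in *Proc. NIPS*, 185–192, 2007.

[CSS02] M. Collins, R.E. Schapire, and Y. Singer, Logistic regression, AdaBoost and Bregman distances, *Machine Learning*, 48:253–285, 2002.

[DP14] C. Daskalakis and Q. Pan, A counter-example to Karlin's strong conjecture for fictitious play, in *Proc. FOCS*, 2014.

[DW00] C. Domingo and O. Watanabe, MadaBoost: a modification of AdaBoost, in *Proc. COLT*, 2000.

[FS97] Y. Freund and R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

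[MRS13] I. Mukherjee, C. Rudin, and R.E. Schapire, The rate of convergence of AdaBoost, *J. Mach. Learn. Res.*, 14:2315–2347, 2013.

[Nov62] A.B.J. Novikoff, On convergence proofs on perceptrons, in *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[NSL+15] J. Nutini, M. Schmidt, I.H. Laradji, M. Friedlander, and H. Koepke, Coordinate descent converges faster with the Gauss-Southwell rule than random selection, in *Proc. ICML*, 2015. arXiv:1506.00552.

[Tel12] M. Telgarsky, A primal-dual convergence analysis of boosting, *J. Mach. Learn. Res.*, 13:561–606, 2012.

[Wat99] O. Watanabe, From computational learning theory to discovery science, Technical Report C-132, Dept. of Math. and Computing Sciences, Tokyo Institute of Technology, 1999.

[ZY07] P. Zhao and B. Yu, Stagewise Lasso, *J. Mach. Learn. Res.*, 8:2701–2726, 2007.
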